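# Approximating the Distribution Dependent PAC-Bayes Prior with Asymptotically Minimal Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the PAC-Bayes prior is Catoni's Boltzmann distribution of the true risk, with parameter $\gamma$, the divergence of the posterior from the prior cannot be observed. Oneto, Ridella and Anguita bounded it for the Boltzmann posterior. We determine how small any learning rule can make it. For a $[0,1]$-bounded loss, $n$ samples and $\delta\le1/2$, let $D=\gamma^2/(4n)+\gamma\sqrt{\ln[1/\delta]/(2n)}$. In the range $\ln n\ll D\ll\gamma$, the smallest divergence that can be guaranteed with probability $1-\delta$, in the worst case over learning problems, is $(1+o(1))D$. This is half of their bound. It is attained by discarding a few easy samples. Tuning the temperature of the Boltzmann posterior cannot attain it unless $\ln[1/\delta]\ll\gamma^2/n$.

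## 1 Introduction

Many learning algorithms return a distribution over classifiers. The PAC-Bayes theory [1, 2] bounds the risk of the associated Gibbs Classifier (GC) through the Kullback-Leibler Divergence (KLD) between this posterior and a prior that does not depend on the sample. Catoni [3] reduced the KLD by using a Boltzmann prior defined by the true risk. Since this prior is unknown, the KLD must itself be bounded. Lever, Laviolette and Shawe-Taylor [4] did so for the Boltzmann posterior, and Oneto, Ridella and Anguita [5] sharpened their estimate.

Later work studied the generalisation gap of the same posterior, in expectation [6] and with high probability [7, 8]. For example, Maurer [8] bounds the gap by $\gamma/n+\sqrt{\ln[1/\delta]/(2n)}$. For the related problem of KLD-regularised bandits, rates of order $\gamma/n$ are known up to constants and problem dependent factors [9]. These results leave open whether the constants of [5] are necessary, and whether another posterior can be closer to Catoni's prior.

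We answer both questions in the range where the bound of [5] is large compared with $\ln n$ and small compared with the trivial value $\gamma$. After recalling that bound in Section 2, we construct in Section 3 a posterior that asymptotically halves it. In Section 4 we prove that no learning rule does better. In Section 5 we show that, in general, the improvement cannot be obtained by tuning the temperature, nor without knowing the confidence level.

## 2 State-of-the-art Results

The sample $\mathcal D_n=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$ and $Y_i\in\{-1,1\}$, is drawn i.i.d. from an unknown $\mu$. We write $\mu[g]$ for the mean of $g(Z)$. A *problem* consists of an input space, a set $\mathcal F$ of classifiers, a reference probability measure $\pi$ on $\mathcal F$, and a measurable loss $\ell(f,Z)\in[0,1]$. The risk and the empirical risk of $f$ are $L(f)$ and $\widehat L(f)$, and their means under $Q$ are $L(G_Q)$ and $\widehat L(G_Q)$. For a given $\gamma>0$, Catoni's prior and the Boltzmann posteriors are

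$$P(df)\propto e^{-\gamma L(f)}\pi(df),\qquad Q^u(df)\propto e^{-u\widehat L(f)}\pi(df),\quad u\ge0 .$$

We write $\mathtt{KL}$ for the KLD, $\mathtt{kl}$ for its Bernoulli version, and $\xi_n=\sum_{k=0}^n\binom nk(k/n)^k(1-k/n)^{n-k}\le2\sqrt n$.

**Theorem 1 ([2]).** *With probability at least $1-\delta$, every $Q$ satisfies $n\,\mathtt{kl}[\widehat L(G_Q)\|L(G_Q)]\le\mathtt{KL}[Q\|P]+\ln[\xi_n/\delta]$.*

Throughout the paper we use

$$t=\ln\frac1\delta,\qquad B=\sqrt{\frac{t}{2n}},\qquad D=\frac{\gamma^2}{4n}+\gamma B .$$

Completing the square in Theorem 3 of [5] gives it the following form.

**Theorem 2 ([5]).** *With probability at least $1-2\delta$,*

$$\mathtt{KL}[Q^\gamma\|P]\le\mathtt{KL}_2(\gamma,\delta,n)=D+\sqrt{D^2+\frac{\gamma^2\ln\xi_n}{2n}} .$$

A *rule* $Q$ maps the sample to a distribution over $\mathcal F$. It may depend on the problem and on $n,\gamma,\delta$, but not on $\mu$. Its guarantee, and the best guarantee available for all problems, are

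$$K_\delta(Q)=\inf\Big\{K:\ \sup_\mu\mathbb P\{\mathtt{KL}[Q\|P]>K\}\le\delta\Big\},\qquad K^*=\sup_{\text{problems}}\ \inf_Q K_\delta(Q).$$

Asymptotic statements refer to $n\to\infty$, with $\gamma$ and $\delta$ depending on $n$ in such a way that

$$\delta\le1/2,\qquad \ln n=o(D),\qquad D=o(\gamma).\tag{R}$$

The second condition says that $D$ dominates the term $\ln\xi_n$ of Theorem 1. The third says that $D$ is small compared with $\gamma$, which the rule $Q=\pi$ guarantees without any data. Since $\gamma/\sqrt n\le2\sqrt D$, condition (R) implies

$$\gamma\to\infty,\qquad\gamma/n\to0,\qquad B\to0,\qquad\gamma\sqrt{\ln[n]/n}=o(D).\tag{1}$$

In particular $\mathtt{KL}_2=(2+o(1))D$, and replacing $\delta$ by $\delta/2$ changes $D$ only by $o(D)$.

## 3 Halving the Divergence Bound

Fix $\kappa>0$, and set $m=ne^{-\kappa/2}$ and $\beta=\gamma/m$. For a finite list $S$ of samples, define

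$$Q_S(df)\propto e^{-\beta\sum_{z\in S}\ell(f,z)}\pi(df),\qquad\Phi(S)=-\frac1\beta\ln\int e^{-\beta\sum_{z\in S}\ell(f,z)}\pi(df).$$

The posterior $\overline Q$ is constructed as follows.

1. Draw $N$ from the Poisson distribution of mean $n$, conditioned on $N\le n$.
2. Draw prices $c_i=1-E_i/\kappa$ for $i\le N$, where the $E_i$ are independent standard exponential variables.
3. Choose $I\subseteq\{1,\dots,N\}$ to maximise $\Phi(Z_I)-\sum_{i\in I}c_i$, where $Z_I=(Z_i)_{i\in I}$.
4. Let $\overline Q$ be the average of $Q_{Z_I}$ over $N$ and the prices.

Step 3 always keeps a sample with a negative price, so on average it discards at most a fraction $\kappa$ of the samples. It tends to discard those on which the posterior has a small loss, which protects classifiers that were unlucky in the sample.

A similar need to hedge arises in deviation optimal aggregation [10]. The sum over subsamples in the next proof is borrowed from sample compression [11], and Eq. (3) is the equality form of Eq. (1) in [5]; see also [6].

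**Theorem 3.** *Let $\phi(x)=e^x-1-x$. For every problem, every $\mu$, and all $n\ge1$, $\gamma,\kappa>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathtt{KL}[\overline Q\|P]\le\mathtt{KL}_3\doteq\frac{\gamma^2}{4m}+\frac\gamma\kappa\left[\phi\Big(\frac\kappa2+\frac{\kappa\beta}8\Big)+\frac{\ln[2/\delta]}m\right].$$

*Under (R), the choice $\kappa=\sqrt{8\ln[2/\delta]/n}$ gives $\mathtt{KL}_3=(1+o(1))D$.*

*Proof.* At first, suppose that the sample is infinite and that $N$ is Poisson without conditioning. Let $q_S(z)$ and $p(z)$ be the means of $\ell(f,z)$ under $Q_S$ and $P$. Adding $z$ to $S$ increases $\Phi$ by $a_S(z)$, and removing $z\in S$ decreases it by $r_S(z)$, where

$$a_S(z)=-\tfrac1\beta\ln\mathbb E_{f\sim Q_S}e^{-\beta\ell(f,z)},\qquad r_S(z)=\tfrac1\beta\ln\mathbb E_{f\sim Q_S}e^{\beta\ell(f,z)} .$$

Both quantities lie in $[0,1]$. Hoeffding's lemma [12] states that $\ln\mathbb Ee^{s(V-\mathbb EV)}\le s^2/8$ for $V\in[0,1]$. It gives

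$$a_S\ge q_S-\beta/8,\qquad r_S\le q_S+\beta/8 .$$

By optimality, $S=Z_I$ satisfies $c_i\le r_S(Z_i)$ for $i\in I$, and $c_i\ge a_S(Z_i)$ for $i\notin I$. Put $w(x)=e^{\kappa(x-1)}$, which equals $\mathbb P\{c_i\le x\}$ for $x\le1$. For a fixed set of $k$ indices, given $N$ and the corresponding samples $S$, these conditions hold with probability

$$(1-\mu[w(a_S)])^{N-k}\prod_{z\in S}w(r_S(z)).$$

We sum over the $\binom Nk$ index sets and then over the Poisson law of $N$. For every symmetric function $g\ge0$, this yields

$$\mathbb E\,g(Z_I)\le\sum_{k\ge0}\frac1{k!}\int g(S)\,e^{-n\mu[w(a_S)]}\prod_{z\in S}n\,w(r_S(z))\ \mu^k(dS).\tag{2}$$

The normalising constants cancel in the symmetrised KLD, so

$$\mathtt{KL}[Q_S\|P]+\mathtt{KL}[P\|Q_S]=\beta\Big(m\,\mu[q_S-p]-\sum_{z\in S}\big(q_S(z)-p(z)\big)\Big).\tag{3}$$

Let $g(S)$ be the exponential of $\kappa/\beta$ times this quantity, and let $y=p-1/2+\beta/8$. Since $n\,w(x)=me^{\kappa(x-1/2)}\ge m(1+\kappa(x-1/2))$, the bounds on $r_S$ and $a_S$ give

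$$e^{-\kappa(q_S(z)-p(z))}\,n\,w(r_S(z))\le me^{\kappa y(z)},$$

$$\kappa m\,\mu[q_S-p]-n\,\mu[w(a_S)]\le-m-\kappa m\,\mu[y]+\kappa m\beta/4 .$$

Neither right-hand side involves $Q_S$. The sum in Eq. (2) is therefore bounded by an exponential series, and

$$\mathbb E\,g(Z_I)\le\exp\big(m\,\mu[\phi(\kappa y)]+\kappa m\beta/4\big).$$

Moreover, $|y|\le1/2+\beta/8$ and $\phi(x)\le\phi(|x|)$.

A Poisson variable of integer mean $n$ has median $n$, so conditioning on $N\le n$ at most doubles this expectation. Convexity of the KLD and Jensen's inequality then give

$$\mathbb E\exp\Big(\frac\kappa\beta\mathtt{KL}[\overline Q\|P]\Big)\le2\exp\Big(m\,\phi\Big(\frac\kappa2+\frac{\kappa\beta}8\Big)+\frac{\kappa m\beta}4\Big).$$

Markov's inequality proves the first statement.

Under (R), the stated choice of $\kappa$ gives $\kappa,\beta\to0$ and $m/n\to1$. The term in $\phi$ is $(1+o(1))\kappa^2/8$. Hence $\mathtt{KL}_3=(1+o(1))\big(\gamma^2/(4n)+\gamma\sqrt{\ln[2/\delta]/(2n)}\big)=(1+o(1))D$. □

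Together with Theorem 1, this shows that, with probability at least $1-2\delta$,

$$\mathtt{kl}[\widehat L(G_{\overline Q})\|L(G_{\overline Q})]\le\frac{\mathtt{KL}_3+\ln[\xi_n/\delta]}{n}.$$

## 4 Bounding Every Posterior from Below

We hide one good classifier among many decoys. If all decoys had the same risk, a rule could lower its KLD by spreading its mass over them. We therefore grade their risks, so that the entropy gained by spreading is offset by the added risk.

We use the standard estimate $\mathbb P\{\mathrm{Bin}(n,\theta)=k\}\ge e^{-n\mathtt{kl}[k/n\|\theta]}/(n+1)$ [13]. Also, $\mathtt{kl}[q\|\theta]=(2+o(1))(q-\theta)^2$ as $q,\theta\to1/2$. Consequently, under (R), if $t/\ln n\to\infty$, $k/n\to1/2$ and $\varepsilon\in(0,1)$ is fixed, then for large $n$

$$|\theta-k/n|\le(1-\varepsilon)B+1/n\quad\Longrightarrow\quad\mathbb P\{\mathrm{Bin}(n,\theta)=k\}\ge2\delta.\tag{4}$$

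By passing to subsequences, we may always assume that either $t=O(\ln n)$ or $t/\ln n\to\infty$. In the first case $\gamma B=o(D)$, by Eq. (1).

**Theorem 4.** *Under (R), there are problems with finite $\mathcal F$, uniform $\pi$ and the 0-1 loss on which every rule has $K_\delta(Q)\ge(1-o(1))D$. Consequently,*

$$K^*=(1+o(1))\left(\frac{\gamma^2}{4n}+\gamma\sqrt{\frac{\ln[1/\delta]}{2n}}\right)=\Big(\frac12+o(1)\Big)\mathtt{KL}_2(\gamma,\delta,n).$$

*Proof.* Let the input space be $\{-1,1\}^M$, and let $f_j$ return the $j$-th coordinate. Under $\mu_\theta$, the label is $1$ and the coordinates are independent, the $j$-th being $-1$ with probability $\theta_j$. Thus $L(f_j)=\theta_j$. Let $k_j=n\widehat L(f_j)$, fix a rule $Q$, and write $Q_j=Q(f_j)$.

*The decoys.* Under $\mathbb P_0$, draw the $\theta_j$ independently with density $a\theta^{a-1}$ on $[0,1]$, where $a=1+\gamma/2$, and then draw the sample from $\mu_\theta$. The $k_j$ are i.i.d. with law $\nu(k)\propto\Gamma(k+a)/k!$ on $\{0,\dots,n\}$. Hence

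$$\nu(k)/\nu(k-1)=1+\gamma/(2k),$$

and $\nu$ is increasing. Given the sample, the $\theta_j$ are independent $\mathrm{Beta}(k_j+a,\,n-k_j+1)$ variables. Their variances are at most $1/(4n)$, and their means are $h(k_j)$, where

$$h(k)=\frac{k+a}{n+a+1}.$$

Comparing consecutive terms shows that $\nu(k)e^{-\gamma h(k)}$ is largest at

$$k_0=\left\lfloor\frac{\gamma/2}{e^{\gamma/(n+a+1)}-1}\right\rfloor=\Big(\frac12+o(1)\Big)n .$$

At this point

$$h(k_0)-\frac{k_0}n=\frac{a-(a+1)k_0/n}{n+a+1}=(1+o(1))\frac\gamma{4n}.\tag{5}$$

Take $M=\lceil n^2/\nu(k_0)\rceil$. Then

$$\mathbb E_0\sum_je^{-\gamma h(k_j)}\le M(n+1)\nu(k_0)e^{-\gamma h(k_0)}\le4n^3e^{-\gamma h(k_0)}.$$

By Markov's inequality, with $\mathbb P_0$-probability at least $1-4/n$,

$$\sum_je^{-\gamma h(k_j)}\le n^4e^{-\gamma h(k_0)}.\tag{6}$$

*The hidden classifier.* Now choose an index $J$ uniformly and, before drawing the sample, replace $\theta_J$ by $\theta_*=k_0/n-d$. We take $d=-\sqrt{\ln[n]/n}$ if $t=O(\ln n)$, and $d=(1-\varepsilon)B$ otherwise. In both cases,

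$$\gamma d\ge(1-\varepsilon)\gamma B-o(D).\tag{7}$$

The event $\{k_J\ge k_0\}$ has probability at least $3\delta/2$ for large $n$. In the first case its probability tends to one by Chebyshev's inequality, and in the second Eq. (4) applies. Let $\mathbb P_1$ be the joint law conditioned on this event, and let $\nu_1$ be the law of $k_J$ under $\mathbb P_1$.

Under both $\mathbb P_0$ and $\mathbb P_1$, the errors of each classifier are uniformly placed given their number. So the $\mathbb P_1$-law of the sample given $J=j$ has density $\Lambda_j=\nu_1(k_j)/\nu(k_j)$ with respect to its $\mathbb P_0$-law. Under $\mathbb P_0$, the $\Lambda_j$ are independent, have mean one, and satisfy $\Lambda_j\le1/\nu(k_0)\le M/n^2$. Therefore

$$\mathrm{Var}_0\Big(\frac1M\sum_j\Lambda_j\Big)\le\frac1{n^2},\qquad\mathbb E_1Q_J=\mathbb E_0\sum_j\frac{Q_j\Lambda_j}M\le\frac1{n^2}.$$

The first inequality shows that the two laws of the sample are within $1/n$ in total variation. Hence Eq. (6) also holds with $\mathbb P_1$-probability $1-o(1)$. The second shows that $Q_J\le1/\gamma$ with $\mathbb P_1$-probability $1-o(1)$.

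Given $J$ and the sample, $\sum_{j\ne J}Q_j(\theta_j-h(k_j))$ has mean zero and variance at most $1/(4n)$. By Chebyshev's inequality, with $\mathbb P_1$-probability $1-o(1)$,

$$\sum_jQ_j\theta_j\ge\sum_jQ_jh(k_j)-\frac1\gamma-\sqrt{\frac{\ln n}n}.$$

*The divergence.* We have $P(f_j)\le e^{-\gamma(\theta_j-\theta_*)}$. On the intersection of the events above,

$$\begin{aligned}\mathtt{KL}[Q\|P]&\ge\sum_jQ_j\big(\ln Q_j+\gamma h(k_j)\big)-\gamma\theta_*-o(D)\\&\ge-\ln\sum_je^{-\gamma h(k_j)}-\gamma\theta_*-o(D)\\&\ge\gamma\big(h(k_0)-k_0/n\big)+\gamma d-o(D)\ \ge\ (1-\varepsilon-o(1))D .\end{aligned}$$

The second step is Jensen's inequality, the third is Eq. (6), and the last uses Eqs. (5) and (7). All error terms are uniform in the rule.

Without the conditioning, this inequality holds with probability at least $(3/2-o(1))\delta>\delta$. Its probability therefore exceeds $\delta$ under some fixed $\mu_\theta$. Since $\varepsilon$ is arbitrary, the lower bound follows. Theorem 3 gives the matching upper bound on $K^*$. □

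The proof also covers randomised rules, by conditioning on their random seed.

## 5 Tuning the Temperature and the Confidence

Motivated by the data dependent choice of temperature in [5], we ask whether $\overline Q$ can be replaced by $Q^{\hat u}$. Here $\hat u\ge0$ is an arbitrary function of the sample, while the prior keeps its parameter $\gamma$.

**Theorem 5.** *Under (R), there are problems with finite $\mathcal F$ and the 0-1 loss on which every choice of $\hat u$ gives $K_\delta(Q^{\hat u})\ge(1-o(1))D'$, where*

$$D'=\max_{0\le\rho\le1}\Big[(1-\rho^2)\frac{\gamma^2}{4n}+(1+\rho)\gamma B\Big]=\begin{cases}D+t/2,&t\le\gamma^2/(2n),\\[2pt]2\gamma B,&t\ge\gamma^2/(2n).\end{cases}$$

*Proof.* If $t=O(\ln n)$, then $D'=(1+o(1))D$ and Theorem 4 suffices. Assume therefore that $t/\ln n\to\infty$. Fix $\rho\in[0,1)$ and $\varepsilon\in(0,1)$, and put

$$x=2(1-\varepsilon)B,\quad k=\lfloor n/2\rfloor,\quad u_0=(1-\varepsilon)\gamma,\quad\psi(u)=1+(1-\rho^2)\sinh^2\frac u{2n}.$$

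Let $\mathbb EY=x$. The input consists of $M$ independent signs of mean $-\rho$, independent of $Y$, and a last coordinate equal to $-Y$. There are three groups of classifiers.

- The constant $f_+\equiv1$ has risk $(1-x)/2$ and reference weight $1$.
- The last coordinate $f_\times$ has risk $1$ and reference weight $n^2e^{u_0k/n}$.
- The set $R$ of the first $M$ coordinates, each of risk $(1+\rho x)/2$, has total reference weight $n\psi(u_0)^{-k}$, equally divided.

Normalising these weights gives $\pi$. Comparison with $f_+$ shows that

$$\ln\frac1{P(f_\times)}\ge\frac{\varepsilon\gamma}2-2\ln n,\qquad\ln\frac1{P(R)}\ge\frac{(1+\rho)\gamma x}2+k\ln\psi(u_0)-\ln n.\tag{8}$$

By (R), the first bound is of larger order than $D$, whereas $D'\le2D$.

By Eq. (4), exactly $k$ labels are positive with probability at least $2\delta$. Given such labels, the error vectors of the members of $R$ are i.i.d., with a product law of full support on $\{0,1\}^n$. For any $\eta\in(0,1/2)$, we can take $M$ so large that, with conditional probability at least $3/4$, every vector has frequency within a factor $1\pm\eta$ of its probability. We work on this event, whose probability exceeds $\delta$.

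Pair each positive label with a negative one. Relative to the weight of $f_+$, each pair multiplies the expected weight of $R$ by

$$\big(\cosh\tfrac u{2n}-\rho\sinh\tfrac u{2n}\big)\big(\cosh\tfrac u{2n}+\rho\sinh\tfrac u{2n}\big)=\psi(u).$$

At most one negative label remains unpaired. So the $Q^u$-masses of $f_+$, $f_\times$ and $R$ are proportional to

$$1,\qquad n^2e^{(u_0-u)k/n},\qquad c\,n\big(\psi(u)/\psi(u_0)\big)^k,\qquad\text{with }1/2\le c\le2e^{u/n}.$$

The chain rule for the KLD gives

$$\mathtt{KL}[Q^u\|P]\ge Q^u(f_\times)\ln\frac1{P(f_\times)}+Q^u(R)\Big(\ln\frac1{P(R)}+H(u)\Big)-\ln3,\tag{9}$$

where $H(u)$ is the KLD of $Q^u(\cdot\mid R)$ from the uniform distribution on $R$.

If $u\le u_0$, then $Q^u(f_\times)\ge1/2$ for large $n$, and the right-hand side of Eq. (9) exceeds $D'$.

If $u\ge u_0$, then $Q^u(f_+)\le2/n$. Also $H(u)\ge H(u_0)$, because $H'(u)$ is $u$ times a variance. As $\eta\to0$, $H(u_0)$ tends to a sum of $n$ Bernoulli divergences. Each comes from an exponential tilt of size $u_0/n$ applied to a variable of variance $(1-\rho^2)/4$. Thus, for small enough $\eta$, both $H(u_0)$ and $k\ln\psi(u_0)$ equal $(1+o(1))(1-\rho^2)u_0^2/(8n)$. Eqs. (8) and (9) now give

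$$\mathtt{KL}[Q^u\|P]\ge(1-\varepsilon)^2\Big[(1-\rho^2)\frac{\gamma^2}{4n}+(1+\rho)\gamma B\Big]-o(D).$$

This inequality therefore holds for all $u\ge0$ on the same event. The bracket is $2D$-Lipschitz in $\rho$, so we conclude by choosing $\rho$ in a fine finite grid and taking $\varepsilon$ small. □

The ratio $D'/D$ tends to one only if $t=o(\gamma^2/n)$. When $\gamma^2/n=o(t)$ it tends to two, so Theorem 2 is then asymptotically exact even for the best tuned Boltzmann posterior. The next result shows that, in this regime, the dependence of $\overline Q$ on $\delta$ is also necessary. A related phenomenon is known in mean estimation [14].

**Theorem 6.** *Assume (R) and $\gamma^2/n=o(t)$. Consider the two constant classifiers $f_\pm\equiv\pm1$, with uniform $\pi$ and the 0-1 loss. Every rule with $K_{1/2}(Q)=o(D)$ has $K_\delta(Q)\ge(2-o(1))D$.*

*Proof.* Keep the input constant, and let $\mu_x$ have $\mathbb EY=x$. If $f$ is the worse classifier, then $\mathtt{KL}[Q\|P]\ge\gamma|x|Q(f)-\ln2$. The assumptions give $D=(1+o(1))\gamma B$ and $t\to\infty$.

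Take $x=\varepsilon B$ and $x'=-2(1-\varepsilon)B$. Since $K_{1/2}(Q)=o(D)$, the event $\{Q(f_+)\ge1-\varepsilon\}$ has probability at least $1/2$ under $\mu_x$ for large $n$.

Under $\mu_x$, the variable $\ln[d\mu_x^n/d\mu_{x'}^n]$ has mean $(1+o(1))(1-\varepsilon/2)^2t$ and variance $O(t)$. By Chebyshev's inequality, it is at most $(1-\varepsilon/2)t$ with probability at least $3/4$. Under $\mu_{x'}$, the event above therefore has probability at least $e^{-(1-\varepsilon/2)t}/4>\delta$. On that event, $\mathtt{KL}[Q\|P]\ge2(1-\varepsilon)^2\gamma B-\ln2$, and $\varepsilon$ is arbitrary. □

In this regime $\mathtt{KL}_2(\gamma,1/2,n)=o(D)$. Hence, for a fixed $c<1$ and large $n$, no single rule guarantees $c\,\mathtt{KL}_2$ at all confidence levels.

## 6 Discussion

Under (R), the divergence bound of [5] can be improved by a factor of two and no further. The gain is visible at moderate sample sizes. For $n=10^4$, $\gamma=10^3$ and a total failure probability of $0.01$, Theorem 2 gives about $85.4$, while Theorem 3 gives about $42.9$.

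The result also applies to regularised learning. The quantity $\mathtt{KL}[Q\|P]/\gamma$ is exactly the excess of $L(G_Q)+\mathtt{KL}[Q\|\pi]/\gamma$ over its minimum. Under (R), Theorems 3 and 4 therefore identify the minimax excess of this objective, at confidence $1-\delta$, as $(1+o(1))\big(\gamma/(4n)+\sqrt{\ln[1/\delta]/(2n)}\big)$.

The lower bounds concern the divergence from Catoni's prior, and do not restrict risk bounds that avoid this quantity. The hypothesis spaces in Theorems 4 and 5 grow with $n$ and $\gamma$, so a particular space may allow a smaller divergence. We have not determined $K^*$ when $D=O(\ln n)$ or when $D$ is at least of order $\gamma$. Finally, the proof of Theorem 3 needs only a set $I$ that cannot be improved by adding or removing one sample, but we make no claim about the cost of computing it.
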